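# Learnability of Two-Clause Recursive Theories: Arbitrary Arity and Moving Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Frazier and Page studied two-clause definite clause theories with unary functions and stationary variables. They gave a prediction algorithm for each fixed predicate arity, and conjectured that the class is not predictable when the arity is unbounded. This paper gives a polynomial-time prediction algorithm for unbounded arity, contrary to that conjecture. It also answers their other open question, by showing that each fixed-arity class is learnable in terms of itself. Both algorithms use only equivalence queries. The prediction result extends to theories whose variables move between arguments with bounded *period*. Under a cryptographic assumption, it extends to no growing bound on the period.

## 1. Introduction

The smallest recursive logic programs consist of one atom and one implication between atoms. Frazier and Page [1993] examined the learnability of such programs when all functions are unary and all variables are *stationary*, meaning that they stay in their argument positions. Their main theorem states that the class $\mathcal H_k$ of these programs with predicate arity $k$ is predictable from equivalence queries, for each constant $k$. The exponent of the running time grows with $k$. They also showed that the class $\mathcal H_*$, with unrestricted arity, is not pac-learnable in terms of itself unless $RP=NP$. They asked whether $\mathcal H_*$ is predictable, conjecturing that it is not, and whether $\mathcal H_k$ is learnable in terms of itself.

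This paper answers both questions affirmatively. The main observation is that, apart from the first two atoms it generates, a stationary program is determined by its behavior on sets of four arguments, however large its arity.

Section 2 fixes the model. Section 3 proves that $\mathcal H_*$ is predictable (Theorem 10). Section 4 proves that $\mathcal H_k$ is learnable with every conjecture in $\mathcal H_k$ (Theorem 13). Section 5 replaces stationarity by the weaker requirement of bounded period (Theorem 16), which covers in particular all non-stationary programs of fixed arity. It also gives hardness results for unbounded period (Theorem 18). Section 6 discusses earlier work and the origins of our techniques.

## 2. The Model

The learner is given a finite signature of predicates, unary function symbols, and at least one constant. We omit parentheses in terms. A term is thus $\alpha e$, where $\alpha$ is a *word* of function symbols and the *end* $e$ is a variable or a constant. The empty word is $\varepsilon$. The set of ground instances of an atom $A$ is $[A]$, and its $i$th argument is $A_i$.

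A *concept* is a conjunction of at most two clauses, each an atom or an implication between two atoms. Its positive examples are the ground atoms in its least Herbrand model. A concept is *recursive* if it has the form

$$\begin{cases} A\\ B\to H\end{cases}$$

with one predicate throughout. Every other concept is equivalent to at most two atoms.

*Level* $n$ of a recursive concept $C$, written $L_n$ or $L_n(C)$, is the set of ground atoms obtained from $[A]$ by exactly $n$ applications of $B\to H$. It is either empty or equal to $[G_n]$, where $G_n$ is the atom produced by $n$ resolution steps. The least Herbrand model is $\bigcup_n L_n$.

Position $i$ is *moving* if $H_i$ contains a variable that $B_i$ does not contain. A clause is *stationary* if it has no moving position. The class $\mathcal H_*$ consists of the concepts whose implications are stationary, and $\mathcal H_k$ is its restriction to arity at most $k$.

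An equivalence query presents a hypothesis and receives either confirmation or a misclassified ground atom. Let $s$ be the size of the target together with the signature, and let $\ell$ be the size of the longest counterexample so far. A class is *predictable from equivalence queries* if some algorithm identifies every target exactly, in time polynomial in $s$ and $\ell$ at every stage, using hypotheses that can be evaluated in polynomial time. The class is *learnable* if the hypotheses can be taken from the class itself. These properties imply pac-predictability and pac-learnability, respectively [Angluin, 1988].

The *skeleton* of an expression is obtained by replacing each occurrence of a function symbol with a blank. Two atoms with the same skeleton and a common instance are equal. We need the following elementary properties of unification.

**Fact 1** *Let $E$ be a finite set of equations between terms. Form the graph on variables and constants in which each equation joins the ends of its two sides.*

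*(a) If $E$ is solvable, it has a most general unifier $\sigma$ whose terms are no longer than $E$ and whose skeleton depends only on the skeleton of $E$. The term $x\sigma$ is ground exactly when the component of $x$ contains a constant. Otherwise it ends in a variable specific to that component.*

*(b) From the skeleton of $E$ one can, in polynomial time, either determine that no filling of the blanks is solvable, or list equalities between blanks that characterize the solvable fillings.*

**Proof:** Process the equations in turn. With the current unifier applied, an equation reads $\alpha e=\alpha'e'$, say with $|\alpha|\le|\alpha'|$. The only test that inspects function symbols is whether $\alpha'=\alpha\alpha''$ for some $\alpha''$, and this is a list of equalities between blanks. The remaining equation $e=\alpha''e'$ is trivial, fails, or binds a variable, according to the skeleton alone. A binding merges two components.

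At each stage, every component has one unbound member, in which all its terms end. The terms assigned to adjacent vertices differ in length by at most the number of function symbols in their equation. Summing along a simple path gives the length bound. □

In particular, the skeleton of $G_n$ depends only on $n$ and the skeleton of the concept.

## 3. The Class $\mathcal H_*$

The arguments of a stationary concept can interact at every step. For example,

$$\begin{cases} p(z,z)\\ p(fx,y)\to p(x,gy)\end{cases}$$

generates $G_n=p(z,g^nf^nz)$. The second argument accumulates a symbol, $f$, that its own part of the clause never mentions. We therefore do not treat the arguments separately, and we do not use the Decoupling Lemma of Frazier and Page. We describe the levels by equations instead.

**Definition 2** *A* scheme *consists of a predicate $p$ of arity $k$ and, for each $i\le k$, words $\gamma_i,u_i,v_i,w_i$ and an end $e_i$, where at least one of $u_i,v_i$ is empty. For $n\ge0$, let $M_n$ be the set of ground atoms $p(\gamma_1y_1,\dots,\gamma_ky_k)$ for which some ground substitution $\rho$ satisfies*

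$$v_i^{\,n}\,y_i=u_i^{\,n}\,w_i\,(e_i\rho)\qquad(1\le i\le k).\tag{1}$$

*The scheme* defines *the set $M=\bigcup_nM_n$.*

Solving (1) by unification shows that each $M_n$ is empty or is the set of instances of an atom. Conversely, the instances of any atom are defined by a scheme with all $u_i,v_i$ empty.

To obtain schemes from concepts, consider a stationary clause $B\to H$ that can be applied twice in succession, so that $H\theta=B\theta'$ for some ground $\theta,\theta'$. Let $X$ be the set of variables of $H$.

If $H_i=\gamma_ix$, then $B_i=\beta_ix$, and one of $\beta_i,\gamma_i$ is a prefix of the other. Write $\gamma_i=\delta_iu_x$ and $\beta_i=\delta_iv_x$, with $u_x$ or $v_x$ empty. Position $i$ says that $v_x(x\theta')=u_x(x\theta)$. This equation determines $u_x$ and $v_x$, so these words do depend only on $x$.

If $H_i$ is ground, position $i$ fixes the value under $\theta'$ of the variable in $B_i$, if there is one. Call $x\in X$ *pinned* if it occurs in such a $B_i$, and let $g_x$ be the value so fixed. Variables outside $X$ occur only in these positions and can always take the values they have under $\theta'$.

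It follows that, for arbitrary ground assignments $\theta,\theta'$ to $X$, the clause derives $H\theta'$ from $H\theta$ exactly when

$$v_x(x\theta')=u_x(x\theta)\ \text{ for all }x\in X,\qquad x\theta'=g_x\ \text{ for all pinned }x.\tag{2}$$

If $L_3\ne\emptyset$, a pinned variable has the same value in the second and third applications, so it has $u_x=v_x=\varepsilon$.

**Lemma 3** *If a recursive concept in $\mathcal H_*$ has $L_3\neq\emptyset$, then there is a scheme with $M_n=L_{n+2}$ for all $n$. Its word lengths are $O(s)$, and these lengths and its ends depend only on the skeleton of the concept. The model of every concept in $\mathcal H_*$ is a union of at most three sets defined by schemes with word lengths $O(s)$.*

**Proof:** Write $G_2=H\sigma$ and $x\sigma=w_xe_x$. Pinned variables have their required values throughout $L_2$ and never change afterward, so the second part of (2) can be ignored. Iterating the first part shows that $H\theta\in L_{n+2}$ exactly when some $\rho$ satisfies $v_x^n(x\theta)=u_x^nw_x(e_x\rho)$ for all $x\in X$.

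Give a position with $H_i=\gamma_ix$ the data $(\gamma_i,u_x,v_x,w_x,e_x)$. Give a ground position the data $\gamma_i=u_i=v_i=\varepsilon$ and $w_ie_i=H_i$. Equation (1) forces positions with the same $x$ to have the same $y_i$, so $M_n=L_{n+2}$. The claims about lengths and ends follow from Fact 1.

The model is then $L_0\cup L_1\cup M$. In all other cases the concept is equivalent to at most three atoms. □

An example may belong to many levels. The next lemma restricts how this can happen.

**Lemma 4 (Interval Lemma)** *For every scheme and ground atom $t$, the set $J(t)=\{n:t\in M_n\}$ is an interval of integers, possibly empty or infinite.*

**Proof:** We may assume $t=p(\gamma_1y_1,\dots,\gamma_ky_k)$. In the free group generated by the function symbols and constants, put
$$Z_i(n)=w_i^{-1}(u_i^{-1}v_i)^n y_i .$$
Since $u_i$ or $v_i$ is empty, $t\in M_n$ exactly when

- (a) $u_i^nw_i$ is a prefix of $v_i^ny_i$, for each $i$;
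- (b) $Z_i(n)=e_i$ whenever $e_i$ is a constant;
- (c) $Z_i(n)=Z_j(n)$ whenever $e_i$ and $e_j$ are the same variable.

It suffices to show that each single condition holds on an interval.

A condition of type (b) or (c) has the form $ag^nb=a'g'^{\,n}b'$. With $f=aga^{-1}$ and $f'=a'g'a'^{-1}$, it reads $f^nab=f'^{\,n}a'b'$. If it holds at $n\ne n'$, then $f^{n-n'}=f'^{\,n-n'}$. Roots in a free group are unique, so $f=f'$, and the condition holds for all $n$. Thus it holds nowhere, at one point, or everywhere.

For (a), drop the subscript and suppose the condition holds at $n<n'$. If $u=v=\varepsilon$ there is nothing to prove.

If $u\ne\varepsilon$, both $u^nw$ and $u^{n'}w$ are prefixes of $y$. So $w$ is a prefix of $u^{n'-n}w$, and hence of the infinite word $u^\omega$. For $m\le n'$, the word $u^mw$ is then a prefix of $u^{n'}w$, and so of $y$.

If $v\ne\varepsilon$ and $|w|\le n|v|$, then $w$ is a prefix of $v^m$ for all $m\ge n$. In the remaining case $w=v^nw'$, where $w'$ is a prefix of both $y$ and $v^{n'-n}y$. So $w'$ is a prefix of $v^{n'-n}w'$, and hence of $v^\omega$. For $m\ge n$, the word $w$ is then a prefix of $v^mw'$, and so of $v^my$. □

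For a set $I$ of positions, define $M_n^I$, $M^I$ and $J^I(t)$ by imposing the requirements of Definition 2 only at positions in $I$. The other arguments of $p$ are unrestricted. Everything proved about schemes applies to these restrictions.

**Lemma 5** *An atom belongs to $M$ if and only if it belongs to $M^I$ for every $I$ with $|I|\le4$.*

**Proof:** Necessity is clear. Each condition in the preceding proof involves at most two positions, so $J(t)=\bigcap_{|I|\le2}J^I(t)$. Under the hypothesis any two of these intervals meet, because $J^I(t)\cap J^{I'}(t)\supseteq J^{I\cup I'}(t)\ne\emptyset$. The largest of their left endpoints therefore belongs to all of them. □

We next show that the high levels have a simple explicit form. We use the theorem of Fine and Wilf [1965]: two infinite words with periods $a$ and $b$ that agree on their first $a+b$ letters are equal.

**Lemma 6** *Let $h\ge1$ bound the word lengths of a scheme, and let $N=3h$. Either $M_n=\emptyset$ for all $n\ge N$, or there are words $a_i,b_i,c_i,d_i$ such that*
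$$M_{N+m}=\big[\,p(a_1b_1^mc_1d_1^me_1,\ \dots,\ a_kb_k^mc_kd_k^me_k)\,\big]\qquad\text{for all }m\ge0 .$$

**Proof:** Call $i$ *shrinking* if $v_i\ne\varepsilon$. A substitution $\rho$ gives a solution of (1) exactly when $v_i^n$ is a prefix of $w_i(e_i\rho)$ for every shrinking $i$. This requirement becomes stronger as $n$ grows, so we may assume $M_N\neq\emptyset$.

For shrinking $i$ we have $N|v_i|>|w_i|$. Hence $e_i$ is a variable, and $v_i^\omega=w_i\xi_i$ for an infinite word $\xi_i$ with period $|v_i|$. For $n\ge N$, the requirement is that $e_i\rho$ begin with the first
$$\lambda_i(n)=n|v_i|-|w_i|\ \ge\ 2h$$
letters of $\xi_i$.

Fix a variable $z$ that is the end of some shrinking position. Since $M_N\neq\emptyset$, the words $\xi_i$ with $e_i=z$ agree on $2h$ letters, so they all equal one word $\xi$. Among these positions choose $j$ with $|v_j|$ greatest and, subject to that, $|w_j|$ least. Then $\lambda_j(n)$ is the greatest of their $\lambda_i(n)$ for every $n\ge N$. Write $\xi[a,b)$ for letters $a$ through $b-1$ of $\xi$, counting from $0$. The admissible values of $z\rho$ are exactly $\xi[0,\lambda_j(n))\,z'$, where $z'$ is any ground term.

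Let $n=N+m$. A non-shrinking position $i$ with end $z$ has the argument
$$\gamma_i\cdot u_i^m\cdot u_i^Nw_i\,\xi[0,\lambda_j(N))\cdot v_j^m\,z' .$$
A shrinking one has the argument $\gamma_i\,\xi[\lambda_i(n),\lambda_j(n))\,z'$. The number $\eta=|v_j|-|v_i|$ is zero or a period of $\xi$, being the difference of two periods of an infinite word. Shifting by $m|v_i|$ therefore gives
$$\xi[\lambda_i(n),\lambda_j(n))=\xi[\lambda_i(N),\lambda_j(N))\cdot\big(\xi[\lambda_j(N),\lambda_j(N)+\eta)\big)^m .$$
Finally, a position that shares its end with no shrinking position has the argument $\gamma_iu_i^mu_i^Nw_i(e_i\rho)$, with no restriction on $\rho$. All these arguments have the required form. □

**Definition 7** *A* feature *consists of a predicate $p$, a set $I$ of at most four positions, and, for each $i\in I$, words $a_i,b_i,c_i,d_i$ and an end $e_i$ that is a constant or one of four fixed variables. Its value on a ground atom $t$ is $1$ if $t$ has predicate $p$ and there are $m\ge1$ and $\rho$ with*
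$$t_i=a_ib_i^mc_id_i^m(e_i\rho)\qquad\text{for all }i\in I.$$
*Otherwise its value is $0$. The constant function $1$ is also a feature.*

There are infinitely many features, but few are true of any one example. Let $t$ have size at most $\ell$. There are at most $\ell^4$ choices of $I$. We may take $m\le\ell$, since $m$ is irrelevant when all $b_i,d_i$ are empty. Because $m\geq 1$, the words are then determined by $t$ and their lengths, of which there are at most sixteen. Each end has five possibilities. Thus at most
$$F=626\,\ell^{21}$$
features are true of $t$, and they can be listed in polynomial time.

The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 8** *For a scheme of arity $k$ with word lengths at most $h$, where $h\geq1$, there is an integer combination $\Phi$ of features, of weight at most $W=(k+1)^4(6h+4)$, such that $\Phi(t)=0$ for $t\in M$ and $\Phi(t)\ge1$ for $t\notin M$.*

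**Proof:** Write $\chi(S)$ for the indicator function of $S$, and let $N=3h$. For $|I|\le4$ we claim that

$$\chi(M^I)=\sum_{n=0}^{N}\Big(\chi(M^I_n)-\chi(M^I_n\cap M^I_{n+1})\Big)+\chi\Big(\bigcup_{n>N}M^I_n\Big).\tag{3}$$

By the Interval Lemma, the $n$th summand is $1$ at $t$ exactly when $n$ is the greatest element of $J^I(t)$. So if $J^I(t)$ is nonempty, either one summand or the last term contributes $1$, and everything else vanishes. If $J^I(t)$ is empty, all terms vanish. This proves (3).

Each of the $2N+3$ indicators on the right is zero or a feature. For the last one this is Lemma 6. Each of the others, by unification, is zero or tests whether the arguments in $I$ are an instance of one fixed tuple of terms. Now take
$$\Phi=\sum_{|I|\le4}\big(1-\chi(M^I)\big)$$
and apply Lemma 5. □

**Lemma 9** *Given $D\geq1$, a union of at most $D$ sets defined by schemes of arity at most $k$ and word lengths at most $h$ can be identified from equivalence queries in time $(k+h+\ell)^{O(D)}$. The algorithm need not know $k$ or $h$.*

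**Proof:** Let $\Phi_1,\dots,\Phi_D$ come from Lemma 8, padded with the constant $1$ if necessary. The function $1-2\Phi_1\cdots\Phi_D$ equals $1$ on positive examples and is at most $-1$ on negative ones.

Let $\varphi(t)$ be the vector indexed by $D$-tuples of features whose entries are the products of their values at $t$. Then $\|\varphi(t)\|^2\le F^D$. Expanding the product gives
$$1-2\Phi_1(t)\cdots\Phi_D(t)=\langle \mathbf w^*,\varphi(t)\rangle,\qquad \|\mathbf w^*\|\le1+2W^D .$$

We run the perceptron algorithm.

1. Start with $\mathbf w=0$.
2. Conjecture $\{t:\langle \mathbf w,\varphi(t)\rangle>0\}$, and halt if this is correct.
3. On a positive counterexample $t$, add $\varphi(t)$ to $\mathbf w$. On a negative one, subtract it. Return to step 2.

The usual argument [Novikoff, 1962] applies. Each update raises $\langle \mathbf w^*,\mathbf w\rangle$ by at least $1$ and raises $\|\mathbf w\|^2$ by at most $F^D$. After $T$ updates, the Cauchy–Schwarz inequality gives $T\le F^D(1+2W^D)^2$.

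The hypothesis is stored as the list of signed counterexamples. It can be evaluated in polynomial time, because $\langle\varphi(t),\varphi(t')\rangle$ is the $D$th power of the number of features true of both $t$ and $t'$. □

Lemmas 3 and 9, with $D=3$, give the main result.

**Theorem 10** *The class $\mathcal H_*$ is predictable from equivalence queries. The running time is a polynomial in $s$ and $\ell$ whose degree does not depend on the arity.*

The degree is large, and we have not tried to reduce it. The hypotheses are threshold functions. By the hardness theorem of Frazier and Page, they cannot be replaced by members of $\mathcal H_*$ unless $RP=NP$.

## 4. Fixing Predicate Arity

For fixed arity we can keep every conjecture inside the class. There are then only polynomially many skeletons, so the learner can try them all. The difficulty is in filling the blanks, since some symbols of the target may never be visible in its model. For example, the concept with base atom $p(z,z)$ and clause $p(vx,vy)\to p(x,y)$ has the same model for every word $v$. The next lemma shows that symbols left undetermined by three levels have no effect from the lowest of those levels onward.

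**Lemma 11 (Three-Level Lemma)** *Let $C,C'\in\mathcal H_*$ be recursive concepts with the same skeleton. Suppose $L_j(C)\cap L_j(C')\ne\emptyset$ for three distinct values of $j$, the least of which is $m$. Then $L_j(C)=L_j(C')$ for all $j\ge m$.*

**Proof:** At each of the three levels, the two atoms $G_j$ have the same skeleton and a common instance, so they are equal. The two consequents are equal for the same reason. Replacing both base atoms by $G_m$, we may assume that $m=0$, that the concepts share $A$ and $H$, and that they share an example $H\theta$ at a level $n\ge2$.

The analysis leading to (2) applies to both clauses. Where $H_i$ is ground, $B_i$ generalizes it and is determined by the skeleton. The words $\delta_i$ and $u_x$ are likewise determined by $H$ and the skeleton. So the clauses differ only in their words $v_x$ and $v'_x$, which have equal lengths.

If some pinned $x$ has $v_x\ne\varepsilon$, then $L_3$ is empty in both concepts. The three levels are then $0,1,2$, and we are done.

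Otherwise the antecedents arise from one atom $B^\circ$ by the substitutions $x\mapsto v_xx$ and $x\mapsto v'_xx$, for $x\in X$. Let $\sigma$ be a most general unifier of $A$ and $B^\circ$, renamed apart, and now write $x\sigma=w_xe_x$. By (2), for $j\ge1$ we have $H\tau\in L_j(C)$ exactly when some $\rho$ satisfies

$$\begin{aligned}v_x^{\,j}(x\tau)&=u_x^{\,j-1}w_x(e_x\rho)&&\text{for all }x\in X,\\ g_x&=u_x^{\,i-1}w_x(e_x\rho)&&\text{for all pinned }x\text{ and }2\le i\le j.\end{aligned}\tag{4}$$

The same holds for $C'$ with $v'_x$ in place of $v_x$. Group the variables $x$ by their ends $e_x$. The conditions for different groups are independent, so it suffices to compare $C$ and $C'$ on one group, with end $e$.

Let $\rho,\rho'$ witness the common example $H\theta$ at level $n$. Put $Z=e\rho$ and $Z'=e\rho'$. These terms have equal length. If $Z=Z'$, then (4) gives $v_x=v'_x$ throughout the group, and the conditions are identical.

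Suppose $Z\ne Z'$. Then $v_x\ne v'_x$ for every $x$ in the group. So each such $x$ has $u_x=\varepsilon$, is not pinned, and satisfies
$$w_xZ=v_x^{\,n}(x\theta),\qquad w_xZ'=v_x'^{\,n}(x\theta).$$
Let $\Delta$ be the set of indices at which $Z$ and $Z'$ differ. Up to a shift, $\Delta$ consists of $n$ successive copies of the set of indices at which $v_x$ and $v'_x$ differ, spaced $|v_x|$ apart. As $n\ge2$, the length $|v_x|$ is the distance from the first element of $\Delta$ to its $(|\Delta|/n+1)$th element. Hence all $v_x$ in the group have the same length.

The first difference lies within the first copy of $v_x$ and beyond $w_x$. So $v_x=w_xr_x$ for some word $r_x$, and $Z$ begins with $r_xw_x$. The words $r_xw_x$ have equal length, so they all equal one word $\bar v$. Let $w$ be the longest $w_x$ in the group. Since every $w_x$ is a suffix of $\bar v$, we can write $w=o_xw_x$ and $\bar v=rw$, and then $r_x=ro_x$.

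At any level $j\geq1$, the conditions (4) for this group now read
$$e\rho=\bar v^{\,j-1}\,r\,o_x(x\tau)\qquad\text{for all $x$ in the group}.$$
Here $e$ is a variable, since $Z\neq Z'$. The conditions are therefore solvable exactly when all the terms $o_x(x\tau)$ are equal. The words $o_x$ depend only on the words $w_x$, so the same argument gives the same criterion for $C'$. □

The next lemma bounds the number of informative counterexamples.

**Lemma 12** *Start with all schemes having a given predicate of arity $k$, given word lengths, and given ends. Impose a sequence of requirements of the form $t\in M_n$. The set of surviving schemes decreases at most $5k+1$ times.*

**Proof:** Read words and ground terms as numerals in a fixed base, with a different digit for each symbol. When lengths are fixed, the value of a concatenation is linear in the values of its factors. A scheme gives a point of $\mathbb Q^{4k}$, whose coordinates are the values of its words.

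We claim that each requirement is a conjunction of affine equations on this point, possibly inconsistent, and some of the $k$ statements "$w_i$ is a prefix of $v_i^\omega$." A requirement that fails because of lengths or predicates is an inconsistent equation. Otherwise it first prescribes each $\gamma_i$, and the terms $y_i$ are known. Consider conditions (a)–(c) in the proof of Lemma 4.

If $|u_i^nw_i|<|v_i^n|$, then $u_i=\varepsilon$, and (a) is the $i$th of the $k$ statements. Otherwise (a) says that $u_i^nw_i=v_i^ny'$ for a known prefix $y'$ of $y_i$, which is an affine equation. Given (a), the identity $u_i^nw_iZ_i(n)=v_i^ny_i$ fixes the length of $Z_i(n)$ and makes its value an affine function of the point. So (b) and (c) are also affine. This proves the claim.

Each decrease must add one of the $k$ statements or shrink an affine subspace of $\mathbb Q^{4k}$. The latter can happen at most $4k+1$ times. □

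**Theorem 13** *For each $k\geq1$, the class $\mathcal H_k$ is learnable from equivalence queries, with every conjecture in $\mathcal H_k$, in time $(s+\ell)^{O(k)}$. In particular, $\mathcal H_k$ is pac-learnable.*

**Proof:** We first describe an algorithm that makes guesses. It halts as soon as a conjecture is confirmed.

1. Conjecture the empty theory. Guess an atom that generalizes the counterexample, and conjecture that atom. Guess an atom that generalizes the second counterexample, and conjecture both atoms.
2. Guess the skeleton of the target. For each of the three counterexamples $t$, guess the least level $j$ containing it, and record $(t,j)$.
3. Let $V$ be the set of concepts $Q$ with this skeleton such that $t\in L_j(Q)$ for every recorded pair. Compute some $Q\in V$.
4. Call $j$ *settled* if $L_j$ is the same nonempty set for all members of $V$. Guess the least settled level $m$. Conjecture the concept consisting of the atom $G_m$ of $Q$ and the recursive clause of $Q$.
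5. Guess the least level $j$ containing the counterexample $t$, record $(t,j)$, and return to step 3.

Step 3 takes polynomial time. Unroll the clause $j$ times for each recorded pair. By Fact 1(b), membership in $V$ becomes a list of equalities among blanks and known symbols. These are solved by merging equivalence classes and filling unconstrained classes arbitrarily.

Suppose all guesses are correct. A target that is not recursive is identified in step 1, by guessing its atoms. For a recursive target $C$, the correct guesses in step 1 are the atoms $G_j$ at the least levels of the counterexamples. Step 2 then records three distinct levels.

Throughout the run $C\in V$, and every recorded level is settled, because atoms with the same skeleton and a common instance are equal. Apply Lemma 11 to $C$ and $Q$, using $m$ and the two largest recorded levels. It shows that the conjecture in step 4 has the model $\bigcup_{j\ge m}L_j(C)$. Any counterexample is therefore positive, and its level satisfies $j<m$. Since $j$ is not settled, recording $(t,j)$ removes a member of $V$.

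Levels $0$ and $1$ can each be recorded at most once. If $j\ge2$, then $m\ge3$, so every member of $V$ has a scheme as in Lemma 3, with the same lengths and ends as the scheme of $C$. The scheme of a removed member satisfies $t'\in M_{j'-2}$ for all earlier pairs $(t',j')$ with $j'\ge2$, but does not satisfy $t\in M_{j-2}$. By Lemma 12 this happens at most $5k+1$ times. The correct run thus ends after at most $5k+7$ queries.

That run guesses $O(k)$ integers in all, since a skeleton or a generalization is specified by $O(k)$ lengths and ends. Each integer is $O(s+\ell)$. For levels this follows from Lemma 6: if $t\in M_{N+m}$, then either $m\le\ell$, or all $b_i,d_i$ are empty and $t\in M_N$.

To remove the guessing, take $T=1,2,4,\dots$ in turn. Explore all runs with at most $5k+7$ queries and all guessed integers at most $T$, abandoning a run if it receives a negative counterexample or cannot carry out a step. Only skeletons from $\mathcal H_k$ are tried. A round costs $(T+s+\ell)^{O(k)}$, and it can fail only if $T=O(s+\ell)$ for the value of $\ell$ at its end. The time bound follows. □

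## 5. Allowing Variables to Move

Stationarity excludes clauses such as $p(x,y,z)\to p(z,x,y)$. The third power of this clause is stationary, however. We now develop this observation for arbitrary clauses, including those that copy variables, equate them, or introduce new ones.

For a recursive clause $R$, let $R^n$ be the resolvent of $n$ successive copies of $R$, when it exists. The *shadow* $\bar R$ is obtained by deleting all function symbols and identifying all constants. Up to renaming, the shadows of a given arity form a finite semigroup under resolution. By Fact 1(a), if $R^n$ exists then its shadow is $\bar R^{\,n}$.

**Definition 14** *The* period *of $R$ is the least $q\ge1$ such that $\bar R^{\,q}$ and $\bar R^{\,2q}$ are equal up to renaming. The class $\mathcal P_q$ consists of the recursive concepts of any arity whose clause has period at most $q$, together with all concepts that are not recursive.*

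The period exists because every element of a finite semigroup has an idempotent power. If $R$ is stationary, then for every $n\geq2$ the clause $\bar R^{\,n}$ is $\bar R$ with its pinned variables replaced by the constant. So $\mathcal H_*\subseteq\mathcal P_2$. The class $\mathcal P_2$ also allows clauses that exchange arbitrarily many pairs of arguments.

**Lemma 15** *The model of a concept in $\mathcal P_q$ is a union of at most $4q$ sets defined by schemes whose word lengths are polynomial in $qs$.*

**Proof:** We may assume that the concept is recursive and that its clause $R$ has period exactly $q$. If $R^{2q}$ does not exist, there are at most $2q$ nonempty levels, and we are done.

Otherwise write $E=R^q$ as $B\to H$, and let $B'\to H'$ be a renamed copy. Let $\sigma$ be a most general unifier of $H'$ and $B$, so that $E^2$ is $B'\sigma\to H\sigma$. Let $U$ be the set of positions $i$ at which $H_i$ ends in a variable absent from $B$. Such variables play no part in $\sigma$. Define $E^*$ from the clause $B\sigma\to H\sigma$ by replacing the $i$th argument of its antecedent with $H_i$, for every $i\in U$.

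*The clause $E^*$ is stationary.* This is clear at positions in $U$ and at positions where $H_i\sigma$ is ground. At any other position, $H_i$ ends in a variable $x$ that is also the end of some $B_j$. Since $E$ and $E^2$ have the same shadow, $B'_j\sigma$ and $H_i\sigma$ end in the same variable. That is, $x'\sigma$ and $x\sigma$ do, where $x'$ is the copy of $x$. But $B_i\sigma=H'_i\sigma$ has the same end as $x'\sigma$, as required.

Call $S\subseteq[H]$ *closed* if it contains every instance of $H$ that agrees outside $U$ with a member of $S$. The image of any set under $E$ is closed.

*The clauses $E$ and $E^*$ give the same image of a closed set $S$.* Suppose $E$ derives $b$ from $a\in S$. As $a\in[H']$, the pair is an instance of $B\sigma\to H\sigma$. Replace the arguments of $a$ in $U$ by those of $b$, obtaining $a^*$. The positions of $H$ inside and outside $U$ share no variable, so $a^*\in[H]$. Hence $a^*\in S$, and $E^*$ derives $b$ from $a^*$.

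Conversely, suppose $E^*$ derives $b$ from $a^*\in S$ by a ground substitution $\rho$, extended to all variables. The atom $a=B\sigma\rho=H'\sigma\rho$ is an instance of $H$ that agrees with $a^*$ outside $U$. So $a\in S$, and $E$ derives $b$ from $a$.

It follows that, for each $0\le j<q$, the union of the levels $j+q,\ j+2q,\dots$ is either empty or the model of the stationary concept with base atom $G_{j+q}$ and clause $E^*$. By Lemma 3 this takes three schemes, and $L_j$ takes one more. Fact 1 gives the bound on lengths. □

Lemma 9, with $D=4q$, now yields the following extension of Theorem 10.

**Theorem 16** *For each constant $q$, the class $\mathcal P_q$ is predictable from equivalence queries, in time $(qs+\ell)^{O(q)}$.*

**Corollary 17** *For each constant $r$, the concepts of arbitrary arity with at most $r$ moving positions are predictable from equivalence queries. In particular, stationarity can be dropped altogether when the arity is fixed.*

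**Proof:** Let $Y$ be the set of at most $2r$ variables that occur at moving positions. In the shadow, the antecedent and consequent arguments at any other position form a pair $(x,x)$, $(x,c)$ or $(c,c)$, where $c$ is the constant. Deleting a position that duplicates another does not change the period. After such deletions, at most $5r$ positions involve $Y$. The remaining positions form a stationary clause on separate variables.

The period $q_1$ of the first part is bounded in terms of $r$, since there are finitely many shadows of arity at most $5r$. The period of the whole clause is at most $2q_1$. Apply Theorem 16. □

We finish by showing why the period must be bounded. Two published results are needed.

Daniely and Vardi [2021] assume that *local pseudorandom generators with polynomial stretch* exist, in the following sense. For each constant $c>1$, some fixed Boolean predicate, applied to $n^c$ random tuples of distinct positions of a random $n$-bit seed, gives a string that no probabilistic polynomial-time algorithm knowing the tuples can distinguish from random with advantage above $1/3$. They prove under this assumption that DNF formulas with $n$ variables and $q(n)$ terms are not pac-predictable for any $q(n)\to\infty$.

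Schapire [1990] proves that every concept in a pac-predictable class is computed exactly, on examples of each length, by a circuit of size polynomial in that length and the size of the concept.

**Theorem 18** *Consider function-free recursive concepts whose clause only permutes its arguments, over a signature with constants $0$ and $1$.*

*(a) Let $q(k)\geq1$ be nondecreasing, unbounded and computable in time polynomial in $k$. If local pseudorandom generators with polynomial stretch exist, the class of these concepts with period at most $q(k)$, where $k$ is the arity, is not pac-predictable.*

*(b) With no bound on the period, these concepts are not pac-predictable unless $NP\subseteq P/\mathrm{poly}$.*

**Proof:** (a) Take a DNF formula with $n$ variables and $m=\min(q(n),n)$ terms. The always-false formula can be handled separately, so by repeating terms we may assume that each term is satisfiable.

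The base atom has one block $(z_0,z_1,y_1,\dots,y_n)$ for each term, with separate variables for each block. In a term's block, replace $y_i$ by $z_1$ if the term contains $x_i$, and by $z_0$ if it contains $\neg x_i$. The clause rotates the blocks. Its arity is $k=m(n+2)$ and its period is $m\le q(k)$.

Map an assignment $a$ to the atom whose first block is $(0,1,a_1,\dots,a_n)$ and whose other arguments are all $0$. A block of zeros is an instance of every block of the base atom. The first block is an instance of a term's block exactly when $a$ satisfies that term. So the atom is positive exactly when $a$ satisfies the formula, and a predictor for the concepts would predict these formulas.

(b) Let $\pi_1,\dots,\pi_n$ be the first $n$ primes. An integer $j$ encodes the assignment in which $x_i$ is true exactly when $\pi_i$ divides $j$. Every assignment has a code.

For each possible disjunction $\kappa$ of three literals on distinct variables $x_a,x_b,x_c$, give the base atom a cycle of $\pi_a\pi_b\pi_c$ blocks, numbered from $0$. Block $j$ is $(y,y')$ if the assignment encoded by $j$ satisfies $\kappa$, and $(y,y)$ otherwise. Variables are again separate for each block. The clause rotates every cycle by one block, so that in $G_j$ each cycle has block $j$, modulo its length, in front. This concept has size polynomial in $n$.

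Map a 3-CNF formula to the atom that has $(0,1)$ at the front of the cycle of each of its disjunctions, and $0$ everywhere else. This atom lies in $L_j$ exactly when $j$ encodes a satisfying assignment. Polynomial-size circuits for these concepts would therefore decide satisfiability. □

## 6. Related Work

The closest earlier result is Theorem 7 of Frazier and Page [1993], which we strengthen in three ways. Theorem 10 removes the bound on arity, Theorem 13 removes the need for a larger hypothesis class, and Corollary 17 removes stationarity. We know of no earlier answer to either of their open questions.

Other positive results on recursive theories concern different classes or stronger queries. Džeroski, Muggleton and Russell [1992] learn determinate theories of bounded depth under simple distributions, using additional queries for recursion. Cohen [1995a] learns a single closed recursive determinate clause of constant depth from equivalence queries, and learns two-clause programs with the help of an oracle for the base case. His results bound the arity. Cohen [1995b] shows that, without that oracle, his two-clause programs are as hard to predict as DNF. Theorem 18(a) is a reduction of the same kind, but it uses neither background predicates nor antecedents with several atoms. Arias and Khardon [2002] learn closed Horn expressions with many clauses, using membership queries as well as equivalence queries, with clauses as examples.

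Several of our tools are borrowed. Representing infinite families of terms by exponents goes back at least to Chen and Hsiang [1991], and Salzer [1994] gives finite descriptions of the iterates of certain binary clauses. Lemma 6 is a statement of this type, with the explicit threshold that learning requires. Learning with infinitely many features, few of them true of any example, is the setting of Blum [1992]. The implicit form of the perceptron algorithm is due to Aizerman, Braverman and Rozonoer [1964]. Multiplying the functions $\Phi_i$ to obtain a union parallels the prediction of $k$-term DNF by $k$-CNF [Pitt and Valiant, 1988]. Lemma 12 uses the idea that word equations become linear once lengths are fixed, as developed by Saarela [2015]. The encoding of assignments by residues in Theorem 18(b) is that of Stockmeyer and Meyer [1973].

## References

Aizerman, M. A., Braverman, E. M., and Rozonoer, L. I. (1964). Theoretical foundations of the potential function method in pattern recognition learning. *Automation and Remote Control*, 25:821–837.

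Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2:319–342.

Arias, M. and Khardon, R. (2002). Learning closed Horn expressions. *Information and Computation*, 178:214–240.

Blum, A. (1992). Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386.

Chen, H. and Hsiang, J. (1991). Logic programming with recurrence domains. In *ICALP-91*.

Cohen, W. W. (1995a). Pac-learning recursive logic programs: Efficient algorithms. *Journal of Artificial Intelligence Research*, 2:501–539.

Cohen, W. W. (1995b). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research*, 2:541–573.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *COLT-21*. arXiv:2101.08303.

Džeroski, S., Muggleton, S., and Russell, S. (1992). PAC-learnability of determinate logic programs. In *COLT-92*, pages 128–135.

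Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114.

Frazier, M. and Page, C. D. (1993). Learnability in inductive logic programming: Some basic results and techniques. In *AAAI-93*.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, pages 615–622.

Pitt, L. and Valiant, L. G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984.

Saarela, A. (2015). Systems of word equations, polynomials and linear algebra: A new approach. *European Journal of Combinatorics*, 47:1–14.

Salzer, G. (1994). Primal grammars and unification modulo a binary clause. In *CADE-12*.

Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning*, 5:197–227.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. In *STOC-73*, pages 1–9.
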